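# When Is the Conditional Mode Exactly Minimax? Frontier Models with Unrestricted Dependence between Noise and Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the minimax estimation problem for firm-level inefficiency in a stochastic frontier model where the frontier and the distributions of the noise and the composed error are given, but inefficiency may depend on noise in any way. Under absolute and check losses, the normal-exponential conditional mode, which is a soft-threshold rule, has the same risk under every dependence structure. Suppose the noise density is log-concave and the composed error has a distribution that some independent model could produce. Then this rule, with the right threshold, is exactly minimax among all estimators, at every sample size and without sparsity. The threshold solves the population Benjamini-Hochberg equation. In the normal-exponential model with absolute loss it is half the usual threshold. We give a necessary and sufficient condition for this optimality, and show that an isotonic regression is minimax for general convex losses. Under squared loss, the mode is exactly minimax when only the mean and variance of the noise are given. For i.i.d. noise satisfying a mild tail condition, data-driven thresholds attain the mode's minimax total risk up to $O(\sqrt n)$. Under check loss this order cannot be improved.

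**JEL No.:** C14, C44 and D24.

**Keywords:** Stochastic Frontier Model, Dependent Errors, Minimax Optimality, False Discovery Rate, Ranking and Selection.

## 1 Introduction

Consider the stochastic frontier model (SFM) of Aigner et al. (1977) and Meeusen and van den Broeck (1977),

$$y_i=X_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n, \tag{1}$$

with noise $v_i$ and technical inefficiency $u_i\ge0$. Jondrow et al. (1982) estimate $u_i$ by its conditional expectation $\hat u_i^e$ or its conditional mode $\hat u_i^m$ given $\varepsilon_i$. With normal noise and exponential inefficiency, the mode is

$$\hat u_i^m(\lambda)=[-\varepsilon_i-\lambda]_+ \tag{2}$$

at $\lambda=\sigma_v^2/\sigma_u$. We call (2) a *mode estimator* for any $\lambda\in(-\infty,\infty]$.

Horrace, Jung and Yang (2022, hereafter HJY) recommend the mode when the model may be misspecified. They show that, for normal noise, (2) with $\lambda=\sigma_v\sqrt{2\log n}$ comes within a factor of about $2\log n$ of an oracle risk. They also propose treating the firms with $\hat u_i^m=0$ as candidates for full efficiency. Their guarantee concerns a threshold that is not the one used in practice, and its main appeal is in markets where almost every firm is efficient. Is there a kind of misspecification against which the mode is the best possible protection in an ordinary market?

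This paper shows that there is one: dependence between $u_i$ and $v_i$. Managers may relax after a favorable shock, or give up after a bad one. Bandyopadhyay and Das (2006) and Smith (2008) model such behavior parametrically. We leave it unrestricted. We fix the distributions of $v_i$ and $\varepsilon_i$ and consider every joint distribution with $u_i\geq0$ that produces them. A random sample of composed errors cannot distinguish among these models.

First, we prove that the risk of (2) under absolute or check loss is the same in all of these models. With a suitable threshold, (2) is exactly minimax for every check loss if and only if $-v_i$ is smaller than $-\varepsilon_i$ in the hazard rate order. The condition holds for any log-concave noise density, including the normal and the Laplace, provided that some independent inefficiency distribution could have generated $\varepsilon_i$.

Second, we solve the problem for general convex losses, without any hazard rate condition. Under squared loss the solution is again a mode estimator if only the mean and variance of the noise are given. When the noise is known to be normal and the composed error is compatible with independence, we determine exactly when this remains true.

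Lastly, we construct feasible thresholds with finite-sample risk bounds. The bounds hold even if each $u_i$ depends on the noise of all firms. The check-loss threshold solves the equation of Benjamini and Hochberg (1995). Minimax estimation and zero-mode selection, which HJY study separately, are thus governed by a single equation.

Soft thresholding and false discovery rate thresholds are known to be minimax to first order as the signal becomes sparse (Donoho et al., 1992; Abramovich et al., 2006; Jiang and Zhang, 2013). Outside that limit, minimax rules under independence involve discrete least favorable priors and are computed numerically (Bickel and Collins, 1983; Koenker and Gu, 2026).

The closest exact result that we know is due to Ruckdeschel (2010), following Birmiwal and Shen (1993). He finds a clipped squared-loss saddle point when a given fraction of observations is replaced by outliers. That worst case ranges over distributions of the data, whereas Theorems 2–4 hold separately at each distribution of the data. Theorem 3 uses the extremal coupling of Arnold et al. (2020) and Nutz and Wang (2022), who optimize a fixed expectation and do not consider the choice of an estimator.

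Our optimality results are relative to unrestricted dependence. If independence holds and the inefficiency distribution is known, the usual Bayes rule is better. Also, the frontier and the noise distribution are not identified from a cross-section without further information. We take them as given, as HJY do in their minimax theorem, and later bound the effect of estimating them under check loss.

Section 2 derives the risk of $\hat u^m$, and Section 3 establishes minimax optimality. Section 4 treats feasible thresholds and selection. Section 5 gives examples and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Formulation and the Risk of $\hat u^m$

### 2.1 Models with Unrestricted Dependence

Put $w_i=-v_i$ and $z_i=-\varepsilon_i$, so that the observed shortfall from the frontier is $z_i=u_i+w_i$. Let $F$ and $P$ be the distribution functions of $w_i$ and $z_i$. Write $\bar F=1-F$, $\bar P=1-P$ and $D=F-P$. We maintain the following assumption, except in Theorems 4(1) and 6, which do not need it.

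**Assumption 1.** *$F$ has a finite mean and a continuous, strictly positive density $f$. Whenever $P$ is specified, it is continuous, has a finite mean and satisfies $P\le F$.*

Let $\mathcal C(F,P)$ be the class of all joint distributions of $(u_i,w_i)_{i\le n}$ such that

$$u_i\ge0,\qquad w_i\sim F,\qquad z_i\sim P\qquad\text{for every } i.$$

Mean inefficiency is $\mu=\int D(t)\,dt$ throughout the class. If $P$ is the convolution $F*G$ for some distribution $G$ on $[0,\infty)$, the class contains the usual independent SFM with $u_i\sim G$.

An estimator is any measurable function of $(z_1,\dots,z_n)$, and its risk is

$$R(\hat u)=E\sum_{i=1}^n\ell(\hat u_i-u_i).$$

A *convex loss* means a convex $\ell$ with $\ell(0)=0$, $\ell(e)>0$ for $e\neq0$, and $E\ell(w-a)<\infty$ for every real $a$. The *check loss* with parameter $q\in(0,1)$ is

$$\ell_q(e)=(1-q)[e]_++q[-e]_+ .$$

It charges $1-q$ per unit of overstated inefficiency and $q$ per unit of understated inefficiency. Absolute loss corresponds to $q=1/2$.

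An estimator is minimax over a class if it minimizes the largest risk in that class. All our least favorable distributions are i.i.d. across firms. The minimax results are therefore unchanged if the classes are restricted to random samples.

### 2.2 The Risk of $\hat u^m$

**Theorem 1.** *Fix $q\in(0,1)$.*

*(1) For all $u\ge0$, $w\in\mathbb R$, $z=u+w$ and $\lambda\in(-\infty,\infty]$,*

$$\ell_q([z-\lambda]_+-u)=[w-\lambda]_+-q[z-\lambda]_++q(z-w). \tag{3}$$

*Hence the check-loss risk of $\hat u^m(\lambda)$ equals $n\,r_q(\lambda)$ everywhere on $\mathcal C(F,P)$, where*

$$r_q(\lambda)=q\mu+\int_\lambda^\infty\{\bar F(t)-q\bar P(t)\}\,dt. \tag{4}$$

*(2) Let $d:\mathbb R\to[0,\infty)$. If $\ell_q(d(z)-u)$ is the sum of a function of $w$ and a function of $z$ on $\{w\le z\}$, then $d$ is a mode estimator.*

The mode overstates inefficiency by exactly $[w-\lambda]_+$, whatever the value of $u$. Its signed error is a function of $z$ plus a function of $w$. These two facts determine the loss, so the dependence between noise and inefficiency drops out of the risk.

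## 3 Exact Minimax Optimality of the Mode Estimator

### 3.1 Absolute and Check Loss

Define

$$\rho(t)=\frac{\bar F(t)}{\bar P(t)},\qquad \lambda_q=\inf\{t:\rho(t)\le q\}, \tag{5}$$

with $\inf\emptyset=\infty$. Monotonicity of $\rho$ is the hazard rate order between $F$ and $P$.

**Theorem 2.**

*(1) Suppose $\rho$ is nonincreasing. For every $n\ge1$ and $q\in(0,1)$, $\hat u^m(\lambda_q)$ is minimax over $\mathcal C(F,P)$ under $\ell_q$, and*

$$\inf_{\hat u}\sup_{\mathcal C(F,P)}R(\hat u)=n\left\{q\mu-\int[q\bar P(t)-\bar F(t)]_+\,dt\right\}. \tag{6}$$

*If $\rho$ is strictly decreasing, every minimax estimator equals $\hat u^m(\lambda_q)$ $P^n$-almost everywhere.*

*(2) If $\rho$ is not nonincreasing, there is a $q\in(0,1)$ for which no mode estimator is minimax.*

*(3) The function $\rho$ is nonincreasing for every $P=F*G$, with $G$ a distribution on $[0,\infty)$ of finite mean, if and only if $\bar F$ is log-concave. This holds whenever $f$ is log-concave.*

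The least favorable model is explicit. Draw $z\sim P$ and, independently, $\Lambda\in(-\infty,\infty]$ with $\Pr(\Lambda>t)=\rho(t)$. Set

$$w=\min(z,\Lambda),\qquad u=[z-\Lambda]_+ . \tag{7}$$

Here true inefficiency is itself a soft threshold of the shortfall, taken at a random level. Every conditional quantile of $u$ is then a mode estimator. Representation (7) and part (3) are standard facts about the hazard rate order (see Shaked and Shanthikumar, 2007, Section 1.B). The saddle point comes from combining them with (3).

Theorem 2 has three immediate consequences.

- For normal noise and any $G$ other than the point mass at zero, $\rho$ is strictly decreasing. A minimax estimator must then produce exact zeros, so the conditional expectation is never minimax under a check loss.
- If $\lambda_q<\infty$, then $\Pr(\hat u^m>u\mid\hat u^m>0)=\rho(\lambda_q)=q$ in every model in the class. The equation $\bar F(\lambda)=q\bar P(\lambda)$ is the population form of the Benjamini-Hochberg rule (Genovese and Wasserman, 2002).
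- Model (7) does not depend on $q$. Under the condition of part (1), the interval $[\hat u^m(\lambda_{\alpha/2}),\hat u^m(\lambda_{1-\alpha/2})]$ is therefore minimax when the loss is its length plus $2/\alpha$ times the distance by which it misses $u$. That loss is a multiple of the sum of the two check losses.

### 3.2 General Convex Loss

We use the following result of Arnold et al. (2020) and Nutz and Wang (2022, Corollary 2.4). There is a joint distribution $\pi^*$ of $(w,z)$, with marginals $F$ and $P$ and with $w\le z$, such that

$$\pi^*(w\le r,\ z>s)=\min_{r\le t\le s}D(t)\qquad\text{for all } r\le s. \tag{8}$$

Write $E^*$ for expectation under $\pi^*$. An estimate $\hat u$ of inefficiency implies the estimate $\psi=z-\hat u$ of $w$, and $\hat u-u=w-\psi$.

**Theorem 3.**

*(1) For every convex loss, the minimum*

$$V=\min_{\psi\text{ nondecreasing}}E^*\ell(w-\psi(z)) \tag{9}$$

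*is attained by some $\psi^*$ with $\psi^*(z)\le z$. For every $n$, the estimator $\hat u_i=z_i-\psi^*(z_i)$ is minimax over $\mathcal C(F,P)$, with largest risk $nV$. There is an i.i.d. model in the class under which every estimator has risk at least $nV$.*

*(2) Under $\ell_q$, put $h=\bar F-q\bar P$ and $h^*(t)=\sup_{s\ge t}h(s)$. Then*

$$V=q\mu-\int\{h^*(t)-h(t)\}\,dt. \tag{10}$$

The game over all estimators and all dependence structures thus reduces to one isotonic regression, under a distribution that does not depend on the loss. In general $\pi^*$ is not least favorable, since a nonmonotone estimator can exploit it.

The theorem also applies outside the SFM. Read $w$ and $z$ as untreated and treated outcomes under monotone treatment response (Manski, 1997). An experiment identifies $F$ and $P$, and (9) gives the minimax predictor of a treated individual's gain.

### 3.3 Squared Loss and Many Efficient Firms

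Suppose $Ew=0$, $Ew^2=\sigma_v^2$ and $0<Ez<\infty$. Let $\lambda^\circ$ be the unique solution of

$$E\min(z,\lambda)=0, \tag{11}$$

and put $V^\circ=\sigma_v^2-E[\min(z,\lambda^\circ)^2]$. Equation (11) says that mean estimated inefficiency equals mean inefficiency. Define $\mathcal C(\sigma_v,P)$ like $\mathcal C(F,P)$, but require only $Ew_i=0$ and $Ew_i^2=\sigma_v^2$ of the noise.

**Theorem 4.** *Let $\ell(e)=e^2$.*

*(1) If $\mathcal C(\sigma_v,P)$ is nonempty, then $\hat u^m(\lambda^\circ)$ is minimax over it, with largest risk $nV^\circ$.*

*(2) Let $F=N(0,\sigma_v^2)$ and $P=F*G$, where $G$ is a distribution on $[0,\infty)$ with finite positive mean. Let $g$ be the density of $P$. A mode estimator is minimax over $\mathcal C(F,P)$ if and only if its threshold is $\lambda^\circ$ and $g(\lambda^\circ)\le f(\lambda^\circ)$. The minimax risk is then $nV^\circ$. The inequality holds in the normal-exponential model whenever $\sigma_u/\sigma_v\ge\sqrt{\pi/2}$.*

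One may instead specify the share of efficient firms and leave $P$ free, in the spirit of Kumbhakar et al. (2013) and the simulations of HJY. For $p\in(0,1)$, let $\mathcal C_p(F)$ contain all models in which, for each $i$, $w_i\sim F$, $u_i\ge0$, and $u_i=0$ on an event of probability $p$ that is independent of $w_i$. Put

$$M(\lambda)=E[\ell(w-\lambda);\,w>\lambda]+(1-p)\,E[\ell(w-\lambda);\,w<\lambda].$$

**Proposition 1.** *For every convex loss, the minimax risk over $\mathcal C_p(F)$ is $n\min_\lambda M(\lambda)$. It is attained by the mode estimator at a minimizer of $M$.*

This proposition adapts the construction of Ruckdeschel (2010, Theorems 3.2 and 4.1) to one-sided errors and general losses. We use it as a second benchmark in the next section.

## 4 Feasible Thresholds and Selection by the Conditional Mode

### 4.1 Check Loss

By (3), the criterion

$$C(\lambda)=n\int_\lambda^\infty\bar F(t)\,dt-q\sum_{i=1}^n[z_i-\lambda]_+ \tag{12}$$

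is unbiased for the risk of $\hat u^m(\lambda)$, apart from a term that does not involve $\lambda$. Let $\hat\lambda$ be its largest minimizer over $(-\infty,\infty]$.

If only estimates $\tilde z_i$ and $\tilde F$ are available, with $\tilde F$ of finite mean, we use them in (2) and (12) and call the result $\tilde u$. Their errors are measured by

$$\delta=\frac1n\sum_i|\tilde z_i-z_i|,\qquad \eta=\int|\tilde F(t)-F(t)|\,dt.$$

**Theorem 5.** *Let the loss be $\ell_q$ and let the $w_i$ be i.i.d. with distribution $F$. In parts (1) and (2), $(u_1,\dots,u_n)$ is any nonnegative random vector, which may depend on all the $w_i$.*

*(1) If $J=\int(F\bar F)^{1/2}dt<\infty$, then*

$$R(\tilde u)\le\inf_\lambda R(\hat u^m(\lambda))+J\sqrt n+n\,E(3\delta+2\eta).$$

*(2) Let $k=\#\{i:u_i>0\}$ and $t_q=F^{-1}(1-q)$. If $\bar F$ is log-concave, then*

$$R(\hat u^m(\hat\lambda))\le\inf_\lambda R(\hat u^m(\lambda))+\frac{A_q\,(1+Ek^2)^{1/4}}{f(t_q)},$$

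*where $A_q$ depends only on $q$.*

*(3) There is a $c>0$, depending on $F$ and $q$, with the following property. For all large $n$ and every estimator, there are a $P$ with $\rho$ nonincreasing and an i.i.d. model in $\mathcal C(F,P)$ under which its risk exceeds (6) by at least $c\sqrt n$.*

When $\rho$ is nonincreasing, the infimum in part (1) equals (6) throughout $\mathcal C(F,P)$. A single estimator is therefore minimax up to $J\sqrt n$ for all such $P$ at once, and part (3) shows that this order is optimal. Estimation errors with $E\delta+E\eta=O(n^{-1/2})$ do not change the order.

Part (2) covers markets with few inefficient firms. For random samples from $\mathcal C_p(F)$, put $\kappa=n(1-p)$. Then $1+Ek^2\le(1+\kappa)^2$, while the minimax risk is at least $\kappa\min_\lambda E\ell_q(w-\lambda)$. For $\kappa\ge1$ the estimator is thus minimax up to a factor $1+O(\kappa^{-1/2})$, without knowledge of $p$.

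A positive share of efficient firms also makes the level of the frontier and the scale of normal noise estimable. For this we use extreme quantiles, as Carpentier et al. (2021) do under one-sided contamination.

**Corollary 1.** *Consider random samples from $\mathcal C_p(N(0,\sigma_v^2))$ in which only $z_i+b$ is observed. Suppose $(b,\sigma_v)$ is an unknown point of a known compact rectangle in $\mathbb R\times(0,\infty)$. Under $\ell_q$ there is an estimator, not depending on $p$, with $R/n\le\min_\lambda M(\lambda)+O((\log n)^{-1/2})$, uniformly over these models for each fixed $p$.*

### 4.2 Selection of Efficient Firms

Let $N^m=\{i:\hat u_i^m(\hat\lambda)=0\}$ be the zero-mode subset. Let $\hat k=n-|N^m|$ be the number of firms declared inefficient.

**Proposition 2.**

*(1) $n\bar F(\hat\lambda)=q\hat k$. Hence $\hat\lambda\ge t_q$, and firm $i$ is declared inefficient if and only if $\bar F(z_i)<q\hat k/n$.*

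*(2) Suppose firms are independent and each event $\{u_i=0\}$ is independent of $w_i$. Then each efficient firm belongs to $N^m$ with probability at least $1-q$, and*

$$E\,\frac{\#\{i\notin N^m:u_i=0\}}{\max(\hat k,1)}\le q.$$

The Benjamini-Hochberg procedure uses the smallest threshold satisfying $n\bar F(\lambda)=q\#\{i:z_i\ge\lambda\}$. Ours uses the solution with the least estimated risk. When the two agree, our positive estimates are the adjusted lower confidence bounds of Benjamini and Yekutieli (2005). The proof of part (2) is the self-consistency argument of Blanchard and Roquain (2008).

The bound $\hat\lambda\ge t_q$ also addresses the selection question of HJY. Suppose the inefficiency vector is independent of the noise vector, and let $u_{[1]}$ be its smallest entry. Then $N^m$ contains the most efficient firm with probability at least $EF(t_q-u_{[1]})$. This bound tends to $1-q$ if $u_{[1]}\to0$ in probability.

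### 4.3 Squared Loss

A regularized sample version of (11) requires no knowledge of the noise distribution. Let $\check\lambda$ be the unique solution of

$$\sum_{i=1}^n\min(z_i,\lambda)+\sqrt n\,\lambda=0 .$$

**Theorem 6.** *Let $\ell(e)=e^2$ and let the $w_i$ be uncorrelated, with mean zero and variance $\sigma_v^2$. For any nonnegative random vector $(u_1,\dots,u_n)$ and every real $\lambda$,*

$$R(\hat u^m(\check\lambda))\le\sum_{i=1}^n\left\{\sigma_v^2+\lambda^2-E[\lambda-z_i]_+^2\right\}+\frac{\sqrt n}{2}(\sigma_v^2+\lambda^2). \tag{13}$$

*For such models in $\mathcal C(\sigma_v,P)$, with $0<Ez<\infty$, the risk is at most $nV^\circ+\sqrt n\{\sigma_v^2+(\lambda^{\circ})^2\}/2$. For such models in $\mathcal C_p(F)$, it is at most $1+\{2(1-p)\sqrt n\}^{-1}$ times the minimax risk.*

## 5 Examples

Suppose $P$ is the distribution implied by independent exponential inefficiency with mean $\sigma_u$. Then

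$$D(t)=\int_{-\infty}^t e^{-(t-s)/\sigma_u}f(s)\,ds .$$

*Normal noise.* Let $\theta=\sigma_v/\sigma_u$, and let $m=(1-\Phi)/\phi$ be Mills' ratio. Completing the square gives $D(\sigma_v\tau)=\phi(\tau)m(\theta-\tau)$, so

$$\rho(\sigma_v\tau)=\frac{m(\tau)}{m(\tau)+m(\theta-\tau)}. \tag{14}$$

This equals $1/2$ at $\tau=\theta/2$. The unique minimax estimator under absolute loss is therefore

$$\hat u_i=\left[-\varepsilon_i-\frac{\sigma_v^2}{2\sigma_u}\right]_+ .$$

The mode of Jondrow et al. (1982) corresponds to $\tau=\theta$. It is itself exactly minimax for the check loss with $q=m(\theta)/\{m(\theta)+m(0)\}<1/2$.

*Laplace noise.* Let $f(t)=e^{-|t|/\sigma_v}/(2\sigma_v)$, as in Horrace and Parmeter (2018). Solving $D=\bar F$ gives

$$\lambda_{1/2}=\frac{\sigma_u\sigma_v}{\sigma_u-\sigma_v}\log\frac{(2\sigma_u-\sigma_v)(\sigma_u+\sigma_v)}{2\sigma_u^2}\qquad\text{for }\sigma_u>\sigma_v/2,$$

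with limiting value $\sigma_v/2$ at $\sigma_u=\sigma_v$. For $\sigma_u\le\sigma_v/2$, $\lambda_{1/2}=\infty$.

*Electric utilities.* HJY estimate $(\sigma_v,\sigma_u)=(0.088,0.129)$ for 123 U.S. utilities. Take the fitted $F$ and $P$ as given. Their threshold of $0.060$ is then minimax for $q\approx0.38$, that is, when overstating inefficiency costs about 1.6 times as much as understating it. Under absolute loss the threshold is $0.030$, and each of their 83 positive estimates rises by $0.030$. Since $\sigma_u/\sigma_v\approx1.47>\sqrt{\pi/2}$, a mode estimator is minimax under squared loss as well.

## 6 Conclusions

The conditional mode has an exact robustness property. Its check-loss risk does not depend on how inefficiency responds to noise, and under a hazard rate condition no estimator has a smaller worst-case risk. The condition covers every composed error distribution generated by an independent SFM with log-concave noise and finite mean inefficiency. It requires neither a large sample nor a highly efficient market.

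A practitioner who doubts independence can choose $q$ from the relative costs of the two kinds of error and then minimize (12). The same $q$ governs the share of overstated scores among the firms declared inefficient.

## Appendix

Throughout, $\ell'$ denotes the right derivative of $\ell$.

### Proof of Theorem 1

(1) The error is $e=[z-\lambda]_+-u=\max(w-z,\,w-\lambda)$. Since $w\le z$, we have $[e]_+=[w-\lambda]_+$. Now $\ell_q(e)=[e]_+-qe$ gives (3), and taking expectations gives (4).

(2) Put $\psi(z)=z-d(z)\le z$, and suppose $\ell_q(w-\psi(z))=a(w)+b(z)$ for $w\le z$. On $(-\infty,z)$, the function $a$ has exactly one kink, at $\psi(z)$, if $\psi(z)<z$. It has none if $\psi(z)=z$. As $z$ is arbitrary, $a$ has at most one kink on $\mathbb R$. Call it $\lambda$, with $\lambda=\infty$ if there is none. Then $\psi(z)=\lambda$ for $z>\lambda$, and $\psi(z)=z$ otherwise. ∎

### Proof of Theorem 2

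(1) The function $\rho$ is continuous and nonincreasing with $\rho(-\infty)=1$, so $\Lambda$ exists. In (7), $u\geq 0$ and $\Pr(w>t)=\bar P(t)\rho(t)=\bar F(t)$. Thus $n$ independent copies of (7) form a model in $\mathcal C(F,P)$.

In this model, the conditional risk $a\mapsto E[\ell_q(w_i-a)\mid z_1,\dots,z_n]$ is convex, with right derivative

$$q-\rho(a)\mathbf 1\{a<z_i\}. \tag{15}$$

It is minimized at $a=\min(z_i,\lambda_q)$, uniquely so if $\rho$ is strictly decreasing. Hence $\hat u^m(\lambda_q)$ has the smallest risk of any estimator in this model. By Theorem 1 its risk is constant on the class, so it is minimax. Any other minimax estimator must also minimize the risk in this model, which gives uniqueness. Finally, $\bar F-q\bar P$ is positive below $\lambda_q$ and nonpositive above it, so (4) gives (6).

(2) Choose $a<b$ and $q$ with $\rho(a)<q<\rho(b)$. By (4) and Theorem 3(2), which is proved independently below,

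$$r_q(\lambda)-V=\int_{-\infty}^\lambda(h^*-h)\,dt+\int_\lambda^\infty h^*\,dt .$$

Both integrands are nonnegative, because $h(\infty)=0$. Near $a$ we have $h^*\ge h(b)>0>h$, so both are strictly positive there. Hence $r_q(\lambda)>V$ for every $\lambda$.

(3) If $P=F*G$, then $1/\rho(t)=\int\{\bar F(t-u)/\bar F(t)\}\,dG(u)$. The integrand is nondecreasing in $t$ for every $u\ge0$ exactly when $\log\bar F$ is concave. This proves sufficiency, and point masses $G$ prove necessity. A log-concave density has a log-concave survival function. ∎

### Proof of Theorem 3

Let $\Pi$ be the set of distributions of $(w,z)$ with marginals $F$ and $P$ and with $w\le z$. It is convex and weakly compact. Write

$$r(\psi,\pi)=\int\ell(w-\psi(z))\,d\pi,\qquad \bar r(\psi)=\sup_{\pi\in\Pi}r(\psi,\pi).$$

We allow infinite values of $\psi$ and set $\ell(\pm\infty)=\infty$.

Let $\psi_B$ be $\psi$ truncated to $[-B,B]$. Convexity gives $\ell(w-\psi_B)\le\ell(w)+\ell(w-\psi)$. By dominated convergence, or Fatou's lemma if the limit is infinite,

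$$r(\psi_B,\pi)\to r(\psi,\pi)\qquad\text{as }B\to\infty,\text{ for every }\pi\in\Pi. \tag{16}$$

*Step 1: if $\psi$ is nondecreasing, then $\bar r(\psi)=r(\psi,\pi^*)$.* By (16) we may assume $|\psi|\le B$. Then

$$\ell(w-\psi(z))=\ell(w+B)-\int_{-B}^B\ell'(w-t)\mathbf 1\{\psi(z)>t\}\,dt .$$

Fubini's theorem applies because $\int_{-B}^B|\ell'(w-t)|\,dt\le\ell(w+B)+\ell(w-B)$. Up to a null set, $\{\psi(z)>t\}$ has the form $\{z>s\}$.

The measure $\pi(w\in\cdot\,,z>s)$ has total mass $\bar P(s)$ for every $\pi\in\Pi$. Its distribution function at $r\ge s$ is $F(r)-P(s)$. At $r<s$ it is at most $\pi(w\le x<z)=D(x)$ for each $x\in[r,s]$. By (8), this measure is stochastically smallest under $\pi^*$. Since $\ell'$ is nondecreasing, $\pi^*$ minimizes $E[\ell'(w-t);z>s]$ for all $s$ and $t$. The claim follows.

*Step 2: the minimum in (9) is attained.* The infimum $V$ is finite, since constants have finite risk. By Helly's theorem, a minimizing sequence has a subsequence converging pointwise to a nondecreasing $\psi^*$. Fatou's lemma gives $r(\psi^*,\pi^*)=V$, so $\psi^*$ is finite $P$-almost everywhere. Replacing it by $\min(\psi^*(z),z)$ preserves monotonicity and cannot increase the loss, because $w\le z$. By Step 1, the resulting estimator has largest risk $nV$.

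*Step 3: sorting a step function does not increase $\bar r$.* Let $\Psi$ be the vector space of functions that, for some $j$, are constant on each of the $2^j$ consecutive quantile intervals of $P$-probability $2^{-j}$. Suppose $\psi\in\Psi$ takes values $a>a'$ on two such intervals $I<I'$. Let $\tilde\psi$ be $\psi$ with these two values exchanged.

Given $\pi\in\Pi$, draw $(w,z)$ from $\pi(\cdot\mid z\in I)$ and, independently, $(w',z')$ from $\pi(\cdot\mid z\in I')$. Let $w_-\le w_+$ be the ordered values of $w$ and $w'$. Form $\pi'$ by replacing the two conditional distributions with those of $(w_-,z)$ and $(w_+,z')$. The marginals are unchanged because $I$ and $I'$ have equal probability. Also $w_-\le z$ and $w_+\le z'$. Hence $\pi'\in\Pi$.

By convexity,

$$\ell(w_--a)+\ell(w_+-a')\ \ge\ \ell(w_--a')+\ell(w_+-a).$$

The sum $\ell(w-a')+\ell(w'-a)$ equals one of the two sides. Therefore $r(\psi,\pi')\ge r(\tilde\psi,\pi)$, and so $\bar r(\psi)\ge\bar r(\tilde\psi)$. Finitely many exchanges make $\psi$ nondecreasing. Thus $\bar r(\psi)\ge V$ for every $\psi\in\Psi$.

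*Step 4: a least favorable distribution.* For $\psi\in\Psi$, the map $\pi\mapsto r(\psi,\pi)$ is linear and weakly continuous on $\Pi$. Indeed, the integrand is continuous outside a set that is null for every $\pi\in\Pi$, and it is dominated by an $F$-integrable function of $w$. Also, $r$ is convex in $\psi$.

By Fan (1953), maximum and infimum may be interchanged for a function that is concave and upper semicontinuous on a compact convex set in one argument, and convex on a convex set in the other. Hence there is a $\pi^\circ\in\Pi$ with

$$\inf_{\psi\in\Psi}r(\psi,\pi^\circ)=\inf_{\psi\in\Psi}\bar r(\psi)\ge V.$$

By martingale convergence, a bounded measurable $\psi$ is the $P$-almost sure limit of its averages over the quantile intervals. Dominated convergence and (16) then give $r(\psi,\pi^\circ)\ge V$ for every measurable $\psi$.

Take $n$ independent copies of $\pi^\circ$. Conditioning on the other firms' observations shows that every estimator of $u_i$ has risk at least $V$. This proves part (1).

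*Step 5: check loss.* Let $\psi$ be nondecreasing, and write $\{\psi(z)>t\}=\{z>s_t\}$ up to null sets, with $s_t\in[-\infty,\infty]$. We have

$$\ell_q(w-\psi)=\int\big[(1-q)\mathbf 1\{\psi\le t<w\}+q\mathbf 1\{w\le t<\psi\}\big]dt.$$

Therefore

$$r(\psi,\pi^*)=\int\{(1-q)\bar F(t)-\gamma(t,s_t)\}\,dt,\qquad \gamma(t,s)=\pi^*(w>t,z>s)-q\bar P(s).$$

For $s\le t$, $\gamma(t,s)=\bar F(t)-q\bar P(s)\le h(t)$. For $t\le s<\infty$, (8) gives $\gamma(t,s)=(1-q)\bar P(s)-\min_{[t,s]}D$, and $\gamma(t,\infty)=0$. Since $h=(1-q)\bar P-D$, it follows that

$$h(s)\le\gamma(t,s)\le h^*(t)\qquad\text{for } s\in[t,\infty].$$

So $\sup_s\gamma(t,s)=h^*(t)$, and the supremum is attained at the smallest maximizer $s(t)$ of $h$ on $[t,\infty]$.

The function $s(t)$ is nondecreasing. The rule $\psi(z)=\sup\{t:s(t)<z\}$ has $s_t=s(t)$ for all but countably many $t$, so it is optimal. Finally, $(1-q)\bar F=qD+h$, which gives (10). ∎

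### Proof of Theorem 4

Write $\lambda=\lambda^\circ$ and $\psi^\circ(z)=\min(z,\lambda)$. Since $Ez>0$, we have $\bar P(\lambda)>0$.

(1) For $w\le z$,

$$(w-\psi^\circ(z))^2\le(w-\lambda)^2-(\lambda-\psi^\circ(z))^2 .$$

This is an equality if $z\ge\lambda$. If $z<\lambda$, it follows from $(z-w)(\lambda-z)\ge0$. Since $Ew=E\psi^\circ=0$, the risk per firm is at most $V^\circ$. In particular $V^\circ\ge0$.

For the lower bound, put $c=V^\circ/\bar P(\lambda)$ and draw $z\sim P$. If $z\le\lambda$, set $w=z$. If $z>\lambda$, let $w$ take the values $z$ and $\lambda-c/(z-\lambda)$, with conditional mean $\lambda$. Its conditional variance is then $c$. Thus $w\le z$, $E(w\mid z)=\psi^\circ(z)$, $Ew=0$ and $Ew^2=\sigma_v^2$. With independent copies, every estimator has risk at least $nE\,\mathrm{Var}(w\mid z)=nV^\circ$.

(2) *Necessity.* Suppose $\hat u^m(\lambda')$ is minimax. It then minimizes the risk under $\pi^\circ$, so $E(w\mid z)=\min(z,\lambda')$ under $\pi^\circ$. Taking expectations gives $\lambda'=\lambda$. On $\{z<\lambda\}$ we have both $w\le z$ and $E(w\mid z)=z$, so $w=z$ there. Hence $g\le f$ on $(-\infty,\lambda)$, and by continuity at $\lambda$.

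*Sufficiency.* The likelihood ratio

$$K(t)=\frac{g(t)}{f(t)}=\int\exp\left(\frac{tu-u^2/2}{\sigma_v^2}\right)dG(u)$$

is convex and strictly increasing. It equals one at a unique point $t_0$, and the hypothesis says that $\lambda\le t_0$. The function $D$ increases on $(-\infty,t_0)$ and decreases on $(t_0,\infty)$. For $s>t_0$, define $T(s)<t_0$ by $D(T(s))=D(s)$. Then $T$ is decreasing and differentiable.

By (8), $\pi^*(w\le r<z\le s)=D(r)-D(r)=0$ whenever $r<s\le t_0$. So $w=z$ on $\{z\le t_0\}$ under $\pi^*$. Put $e=w-\psi^\circ(z)$ and $H(s)=E^*[e;z>s]$. Since $E^*e=0$, we have $H=0$ on $(-\infty,\lambda]$ and $H\le0$ on $[\lambda,t_0]$.

For $s>t_0$, (8) shows that $\pi^*(w\in\cdot\,,z>s)$ has density $f-g$ on $(-\infty,T(s))$, zero on $(T(s),s)$, and $f$ on $(s,\infty)$. Thus

$$H(s)=\int_{-\infty}^{T(s)}(t-\lambda)\{f(t)-g(t)\}\,dt+\int_s^\infty(t-\lambda)f(t)\,dt .$$

Using $D'(T(s))T'(s)=D'(s)$, we obtain

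$$\frac{H'(s)}{(s-\lambda)f(s)}=\{\lambda-T(s)\}\,\frac{K(s)-1}{s-t_0}\cdot\frac{s-t_0}{s-\lambda}-1 .$$

The factor in braces is increasing, and the two fractions are positive and nondecreasing. So $H'$ changes sign at most once, from negative to positive. Since $H(t_0)\le0$ and $H(\infty)=0$, we conclude that $H\le0$ everywhere.

For nondecreasing $\psi$ with $|\psi|\le B$, this gives $E^*[e\psi]=\int_{-B}^BE^*[e;\psi(z)>t]\,dt\le0$. Also $E^*[e\psi^\circ]=\lambda H(\lambda)=0$. Hence

$$E^*(w-\psi)^2\ge E^*e^2+2E^*[e(\psi^\circ-\psi)]\ge E^*e^2=V^\circ .$$

By (16), $\psi^\circ$ solves (9), and Theorem 3 applies.

*The normal-exponential case.* Put $\lambda_1=\sigma_v^2/\sigma_u$. Under independence, $u$ given $z$ is $N(z-\lambda_1,\sigma_v^2)$ truncated below at zero, so $E(u\mid z)\ge[z-\lambda_1]_+$. Thus $E\min(z,\lambda_1)\ge0$ and $\lambda\le\lambda_1$. Since $g=D/\sigma_u$, the formula preceding (14) gives $K(\lambda_1)=\theta m(0)=\theta\sqrt{\pi/2}$. This is at most one under the stated condition, and so is $K(\lambda)$. ∎

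### Proof of Proposition 1

If $u=0$, the error of $\hat u^m(\lambda)$ is $[w-\lambda]_+$. In all cases it lies between $0$ and $w-\lambda$. So the risk per firm is at most $M(\lambda)$.

The function $M$ is convex and differentiable, and it tends to infinity at $\pm\infty$. At a minimizer $\lambda$,

$$A:=E[\ell'(w-\lambda);w>\lambda]=-(1-p)E[\ell'(w-\lambda);w<\lambda]>0.$$

Draw $w\sim F$ and, independently, an event $S$ of probability $1-p$. If $S$ occurs and $w<\lambda$, draw $z$ independently from the density $\ell'(t-\lambda)f(t)/A$ on $(\lambda,\infty)$. Otherwise set $z=w$. Independent copies form a model in $\mathcal C_p(F)$ in which $\hat u^m(\lambda)$ has risk $nM(\lambda)$.

If $z<\lambda$, then $u=0$ and the estimate is correct. If $z=t>\lambda$, the conditional mean of $\ell'(w-\lambda)$ is proportional to

$$f(t)\ell'(t-\lambda)+\frac{\ell'(t-\lambda)f(t)}{A}\,(1-p)E[\ell'(w-\lambda);w<\lambda]=0.$$

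By convexity, $\hat u^m(\lambda)$ minimizes the conditional risk. No estimator therefore has risk below $nM(\lambda)$ in this model. ∎

### Proof of Proposition 2

(1) The criterion $C$ is continuous on $(-\infty,\infty]$ and tends to infinity at $-\infty$, so $\hat\lambda$ exists. The equation is trivial if $\hat\lambda=\infty$. Otherwise the left and right derivatives at $\hat\lambda$ give

$$q\#\{i:z_i\ge\hat\lambda\}\le n\bar F(\hat\lambda)\le q\#\{i:z_i>\hat\lambda\},$$

which forces equality. The other claims follow from $\hat k\le n$ and the strict monotonicity of $\bar F$.

(2) The first claim follows from $\hat\lambda\ge t_q$. For the second, note that raising $z_i$ adds a nondecreasing function of $\lambda$ to $C$. It therefore cannot raise the largest minimizer, and so cannot lower $\hat k$.

Condition on $u_i=0$ and on all other firms. Then $U=\bar F(z_i)$ is uniform and $\hat k$ is a nonincreasing function of $U$. The set on which $U<q\hat k/n$ is an interval from $0$ to some $U^*$, and $\hat k\ge nU^*/q$ on it. Hence the conditional mean of $\mathbf 1\{i\notin N^m\}/\max(\hat k,1)$ is at most $q/n$. Summing over $i$ completes the proof. ∎

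### Proof of Theorem 5

Put $N(t)=\#\{i:w_i>t\}$ and $Z(\lambda)=\int_\lambda^\infty\{N(t)-n\bar F(t)\}\,dt$. By (3), the realized total loss of $\hat u^m(\lambda)$ is

$$L(\lambda)=C(\lambda)+Z(\lambda)+q\sum_iu_i, \tag{17}$$

and $EZ(\lambda)=0$ for each fixed $\lambda$.

(1) The estimated criterion differs from $C$ by at most $n(\eta+\delta)$, uniformly in $\lambda$. Its minimizer $\tilde\lambda$ thus satisfies $C(\tilde\lambda)\le C(\lambda)+2n(\eta+\delta)$. The loss of $\tilde u$ is at most $L(\tilde\lambda)+n\delta$. By (17), it is at most

$$L(\lambda)+Z(\tilde\lambda)-Z(\lambda)+n(3\delta+2\eta).$$

Finally, $EZ(\tilde\lambda)\le\int E|N(t)-n\bar F(t)|\,dt\le J\sqrt n$.

(2) By (17), it suffices to bound $EZ(\hat\lambda)$. Let $y=n\bar F(t)$ and $B=q(E\hat k^2)^{1/2}$. By Proposition 2(1), $\hat\lambda\ge t_q$ and

$$\Pr(\hat\lambda<t)=\Pr(q\hat k>y)\le\min(1,B^2/y^2).$$

Also $\mathrm{Var}\,N(t)\le y$, and log-concavity gives $f/\bar F\ge f(t_q)/q$ on $[t_q,\infty)$. The Cauchy-Schwarz inequality and a change of variable yield

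$$EZ(\hat\lambda)\le\int_{t_q}^\infty\sqrt y\,\min(1,B/y)\,dt\le\frac{q}{f(t_q)}\int_0^\infty\min(y^{-1/2},By^{-3/2})\,dy=\frac{4q\sqrt B}{f(t_q)} .$$

It remains to bound $B$. Let $N_j=\#\{i:\bar F(w_i)<qj/n\}$, which is binomial with mean $qj$. An efficient firm outside $N^m$ has $w_i>\hat\lambda$, so $\hat k\le k+N_{\hat k}$. With $q'=(1+q)/2$,

$$(1-q')\hat k\le k+\max_{0\le j\le n}[N_j-q'j]_+ .$$

Choose $s>0$ such that $c_q=q's-q(e^s-1)>0$. Since $[x]_+^2\le2e^{sx}/s^2$, we have $E[N_j-q'j]_+^2\le2e^{-c_qj}/s^2$. Summing over $j$ bounds the second moment of the maximum by a constant depending only on $q$. Hence $B^2$ is at most such a constant times $1+Ek^2$.

(3) Choose $a<b$ with $\bar F(a)=q/2$ and $\bar F(b)=q/4$. Put $q_\pm=q\pm c_0/\sqrt n$. For large $n$, let $P_\pm$ have density $f/q_\pm$ on $(a,\infty)$ and a constant multiple of $f$ on $(-\infty,a]$. The density ratio with respect to $F$ is nondecreasing. So $\rho_\pm$ is nonincreasing, and it equals $q_\pm$ on $[a,\infty)$.

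Consider the two i.i.d. models (7). In each, the smallest attainable risk is (6). Suppose $z_i>b$, and put $\psi=z_i-\hat u_i$. By (15), the conditional risk exceeds its minimum by at least $c_0[b-\psi]_+/\sqrt n$ under $P_+$, and by at least $c_0[\psi-a]_+/\sqrt n$ under $P_-$. These two bounds add up to at least $c_0(b-a)/\sqrt n$.

Integrate against the minimum of $P_+^n$ and $P_-^n$ and sum over firms. The two excess risks then add up to at least

$$c_0(b-a)\sqrt n\,\{\bar P_+(b)-\mathrm{TV}(P_+^n,P_-^n)\},$$

where TV is total variation distance. For large $n$, $\bar P_+(b)\ge1/5$. The distance is that between two binomial distributions with $n$ trials and success probabilities $q/(2q_\pm)=1/2+O(c_0/\sqrt n)$. By Pinsker's inequality it is at most $1/10$ if $c_0$ is small enough. ∎

### Proof of Corollary 1

Let $\alpha_1=n^{-1/2}$ and $\alpha_2=n^{-1/4}$, and let $Q_j$ be the empirical $\alpha_j$-quantile of the observations. Solve $Q_j=\hat b+\hat\sigma\Phi^{-1}(\alpha_j)$ for $j=1,2$, and project $(\hat b,\hat\sigma)$ onto the rectangle.

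In $\mathcal C_p(F)$ we have $pF(t)\le\Pr(z_i\le t)\le F(t)$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$,

$$\Phi^{-1}(\alpha_j/2)\le (Q_j-b)/\sigma_v\le\Phi^{-1}(2\alpha_j/p),\qquad j=1,2.$$

Both bounds are within $O((\log n)^{-1/2})$ of $\Phi^{-1}(\alpha_j)$, whereas $\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)$ is of exact order $(\log n)^{1/2}$. On this event, $\hat\sigma-\sigma_v=O(1/\log n)$ and $\hat b-b=O((\log n)^{-1/2})$. Off the event, both errors are bounded.

Apply Theorem 5(1) with $\tilde z_i=z_i+b-\hat b$ and $\tilde F=N(0,\hat\sigma^2)$. Then $\delta=|\hat b-b|$ and $\eta\le|\hat\sigma-\sigma_v|$, and Proposition 1 bounds the infimum. ∎

### Proof of Theorem 6

Put $a_i=\min(z_i,\check\lambda)$, $e_i=\hat u_i-u_i=w_i-a_i$ and $W=\sum_iw_i$. By definition, $\sum_ia_i=-\sqrt n\,\check\lambda$. Since $(a_i-\check\lambda)\hat u_i=0$ and $(a_i-\check\lambda)u_i\le0$,

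$$\sum_ia_ie_i\ge\check\lambda\sum_ie_i=\check\lambda W+\sqrt n\,\check\lambda^2 .$$

For any real $\lambda$, the inequality $a_i\le z_i$ gives

$$\sum_ia_i^2=\sum_i(a_i-\lambda)^2+2\lambda\sum_ia_i-n\lambda^2\ge\sum_i[\lambda-z_i]_+^2-2\sqrt n\,\lambda\check\lambda-n\lambda^2 .$$

Substitute both bounds into $\sum e_i^2=\sum w_i^2-\sum a_i^2-2\sum a_ie_i$ to obtain

$$\sum_ie_i^2\le\sum_i\{w_i^2+\lambda^2-[\lambda-z_i]_+^2\}+2\check\lambda(\sqrt n\,\lambda-W)-2\sqrt n\,\check\lambda^2 .$$

The last two terms together are at most $(\sqrt n\,\lambda-W)^2/(2\sqrt n)$, whose mean is $\sqrt n(\sigma_v^2+\lambda^2)/2$. This proves (13).

In $\mathcal C(\sigma_v,P)$, the term in braces in (13) equals $V^\circ$ at $\lambda=\lambda^\circ$. In $\mathcal C_p(F)$, we have $E[\lambda-z_i]_+^2\ge pE[\lambda-w]_+^2$, so that term is at most $M(\lambda)$. Since $M(\lambda)\ge(1-p)(\sigma_v^2+\lambda^2)$, the last claim follows from Proposition 1. ∎
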